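\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Leb}{Leb}
\title{When is the margin hypothesis for conformal regression on manifolds generic?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction sets for a response on an $\ell$-dimensional manifold and a covariate in $\R^d$ are known to approach the oracle sets under a margin hypothesis that must hold uniformly in the covariate. We ask whether a typical smooth model satisfies it. Let $d_\ell=\binom{2\ell-1}{\ell}-\ell$. We prove that the hypothesis holds on an open dense set of models if $d<d_{\ell-1}$, and fails on a nonempty open set if $d\ge d_\ell$. The number of covariates that it tolerates is therefore of exact order $4^\ell/\sqrt\ell$. This number is zero for curves and surfaces, and six in dimension three. As $d$ grows, the generic margin exponent is asymptotic to $\ell/(\ell!\,d)^{1/\ell}$, and we compute it exactly for infinitely many $d$. A minimax lower bound shows that its decay affects every estimator.
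\end{abstract}

\section{Introduction}

Conformal prediction \cite{VGS} gives sets with finite sample coverage for any distribution of the data. Their efficiency does depend on the distribution. In regression it is usually measured against the oracle set, the upper level set of the conditional density that has the prescribed probability. Lei and Wasserman \cite{LW} obtained rates of convergence to this set for a real response. Cholaquidis, Gamboa and Moreno \cite{CGM} extended their approach to a response on a Riemannian manifold. Other density-based procedures are given in \cite{ISS}, and a recent minimax theory in \cite{Ohn}.

A level set is hard to estimate if the density is nearly flat along its contour. This is excluded by the margin condition of Polonik \cite{Pol}, see also \cite{Tsy,RV}, or by asking that the gradient not vanish on the contour \cite{Cad}. For a single smooth density these conditions cost little: by Sard's theorem they hold at almost every level.

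\section{The margin hypothesis on manifolds}

In regression there is one density for each value of the covariate, and hypothesis H4 of \cite{CGM}, taken from \cite{LW}, imposes the margin condition on all of them with the same constants. Sard's theorem no longer helps. As the covariate moves, a component of the oracle set may appear, or two components may merge. The contour then crosses a critical point, and no small change of the model prevents this. More covariates force more degenerate critical points. On the other hand, a critical point does less harm when the response has many dimensions. So we ask:
\begin{quote}
For which numbers $d$ of covariates and dimensions $\ell$ of the manifold does a typical smooth model satisfy H4?
\end{quote}

Theorem \ref{main} locates the transition at $d\asymp4^\ell/\sqrt\ell$. It is a complete answer when $\ell\le3$ or $d\le6$. For each larger $d$ it leaves one value of $\ell$ undecided. Theorems \ref{exponent} and \ref{lower} describe what happens beyond the transition.

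The main task is to show that all harmful critical points are rare, without classifying them. The closest earlier work is on oscillatory integrals. Arnold \cite{A72,A73} found the worst singularities of generic families with few parameters by classification, and we use his result when $\ell=3$. Varchenko \cite{Var} bounded the codimension of a singularity class in terms of its spectrum. Counting the conditions for a Hessian to have rank at most two would handle $d\le\binom{\ell-1}2$. We know of no earlier exponential bound.

Exponential bounds are known for the colength of a \emph{fixed} ideal with small log canonical threshold, by counting lattice points in a simplex \cite{dFEM,K19,LZ}. We borrow that idea. Our set of bad polynomials is not linear, so we control its tangent spaces with Teissier's idealistic Bertini theorem \cite{Tei}. The lattice points are then counted sharply with a P\'olya urn. Another link between the Jacobian ideal and rational singularities is given in \cite{CKM}.

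\subsection{Singularities in a nutshell}

We collect the known results that will be used. Let $\mathcal O$ be the ring of convergent power series in $y\in\C^\ell$, and $\mm$ its maximal ideal. For a polynomial $f$, let $J_f\subset\mathcal O$ be generated by its partial derivatives and let $\mu(f)=\dim\mathcal O/J_f$. If $f(0)=0$ and $0<\mu(f)<\infty$, we say that $f$ has an isolated singularity, and write $\beta(f)>0$ for its minimal exponent (complex singularity index).

\begin{itemize}
\item[S1] The singularity of $\{f=0\}$ at $0$ is rational if and only if $\beta(f)>1$. If $\ell\ge2$ and $\beta(f)\le1$, there are a proper birational map $\pi$ from a smooth variety to $\C^\ell$ and a prime divisor $E$ with $\pi(E)=\{0\}$ such that
\[A(E):=1+\ord_E\det D\pi\le\beta(f)\ord_E(f\circ\pi).\]
See \cite[Theorem 0.4]{Sai} and \cite[Sections 7--11]{K97}.

\item[S2] In algebraic families, $\beta$ is lower semicontinuous for the Zariski topology \cite[Theorem E]{MP}. For a new variable $z$ and $b\ge2$, $\beta(z^b)=1/b$ and $\beta(f(y)+z^b)=\beta(f)+1/b$ \cite{Mal}.

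\item[S3] If $\mu(f)<K$, then $\mm^{K-1}\subset J_f$, and any germ with the same $K$-jet becomes $f$ after a change of coordinates. This holds for holomorphic germs and for real smooth germs. Among polynomials of degree at most $K$, those with $\mu(f)\ge K$ form an algebraic set whose codimension tends to infinity with $K$. Finally, let $f$ be real and let the monomials $g_1=1,g_2,\dots,g_\mu$ be a basis of $\mathcal O/J_f$. Every smooth $F(x,y)$ with $F(x_0,\cdot)=f$ satisfies, near $(x_0,0)$,
\[F(x,\Phi_x(y))=f(y)+\textstyle\sum_j\lambda_j(x)g_j(y),\]
with $\lambda$ and $\Phi$ smooth, $\lambda(x_0)=0$ and $\Phi_{x_0}=\mathrm{id}$. See \cite{AGV,Wall}.

\item[S4] For $\ell=3$, the germs in $\mm^2$ that are not of type $A$, $D$ or $E$ have codimension $6$ in $\mm^2$ \cite{A72}. Singularities of these types are rational \cite{Dur}.

\item[S5] Let $\varphi:\R^N\to\R^{N'}$ be polynomial. Suppose that its complex fibre through $0$ has dimension $N-N'$ and a rational singularity at $0$. Then the image under $\varphi$ of Lebesgue measure on a small ball around $0$ has a bounded density. Indeed, $\varphi$ is flat, with fibres having rational singularities, on a Zariski neighbourhood of $0$ \cite{Elk}. Reiser's real version \cite[Theorem 1.11]{Rei} of the theorem of Aizenbud and Avni \cite{AA} then applies; see also \cite[Section 6]{GHS}.
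\end{itemize}

\section{Assumptions}

Let $\M$ be a compact connected $\mathcal C^\infty$ Riemannian manifold of dimension $\ell\ge1$, possibly with boundary or corners, and let $\nu$ be its volume measure. The covariate $X$ lies in $[0,1]^d$, $d\ge1$, and has a fixed density bounded above and away from zero. We fix $\alpha\in(0,1)$.

A \emph{model} is a function $u\in\mathcal U=\mathcal C^\infty([0,1]^d\times\M)$. It defines the conditional law $P_x$ with density
\[p(y|x)=e^{u_x(y)}\Big/\int_\M e^{u_x}\,d\nu,\qquad u_x=u(x,\cdot).\]
Every smooth positive conditional density arises in this way. The oracle set is
\[\mathbf C_u(x)=\{u_x\ge\tau_x\},\qquad\tau_x=\sup\{t:P_x(u_x\ge t)\ge1-\alpha\}.\]
Let $t_x^\alpha$ be the corresponding level of $p(\cdot|x)$, which is bounded away from zero. The hypothesis under study is the following.

\begin{itemize}
\item[H4] There are $\gamma,c_1,c_2,\epsilon_0>0$ such that, for every $x$ and $0<\epsilon\le\epsilon_0$,
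\[c_1\epsilon^\gamma\le P_x\big(|p(\cdot|x)-t_x^\alpha|<\epsilon\big)\le c_2\epsilon^\gamma.\]
\end{itemize}
We write H4$^+(\gamma)$ for the upper bound alone. Since $p$ lies between two positive constants, both conditions are unchanged if the probability is replaced by
\[V(x,\epsilon)=\nu\{|u_x-\tau_x|<\epsilon\}.\]

\begin{definition}
A property is \textbf{generic} if it holds on an open dense subset of $\mathcal U$, for the $\mathcal C^\infty$ topology. The \textbf{generic margin exponent} $\gamma^*$ is the supremum of the $\gamma\in(0,1]$ for which H4$^+(\gamma)$ is generic.
\end{definition}

Two quantities will appear throughout:
\[\phi_\ell(m)=\frac{m(m+1)\cdots(m+\ell-1)}{\ell!},\qquad d_\ell=\phi_\ell(\ell)-\ell=\binom{2\ell-1}\ell-\ell.\]
The function $\phi_\ell$ is increasing and convex on $[0,\infty)$. For an integer $m$, it counts the monomials of degree less than $m$ in $\ell$ variables. The letters $c$ and $C$ denote positive constants that may change from line to line.

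\section{Generic validity of the margin hypothesis}

Fix $K\ge2$. Let $\mathcal P$ be the space of complex polynomials of degree at most $K$ in $\ell$ variables, and let $W=\{f\in\mathcal P:\mu(f)\ge K\}$. For $0<\gamma\le1$ put
\[Z_\gamma=\{f\in\mathcal P\setminus W:\ f(0)=0,\ \nabla f(0)=0,\ \beta(f)\le\gamma\}.\]
By S2 and S3, $W\cup Z_\gamma$ is algebraic, and is invariant under changes of coordinates acting on $K$-jets. Everything rests on the next estimate. All proofs are in the Appendix.

\begin{theorem}\label{codim}
Let $m=\ell/\gamma$. For every $K$, the codimension of $Z_\gamma$ in $\mathcal P$ is
\begin{itemize}
\item[(i)] greater than $\binom{2\ell-3}{\ell-1}$, if $\ell\ge2$;
\item[(ii)] at least $\phi_\ell(m-3)$, if $m\ge3$;
\item[(iii)] at least $\phi_\ell(m)$, if $m\ge m_0(\ell)$. One can take $m_0(1)=1$.
\end{itemize}
\end{theorem}

For an integer $m\ge2$, vanishing to order $m$ imposes $\phi_\ell(m)$ conditions and gives $\beta\le\ell/m$. So (iii) is sharp. Our main result follows from (i) and S4.

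\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] If $\ell=3$ and $d\le6$, or if $\ell\ge4$ and $d<d_{\ell-1}$, then H4 with $\gamma=1$ is generic.
\item[(ii)] If $d\ge d_\ell$, there is a nonempty open set of models for which H4 fails, whatever the exponent. This covers every $d$ if $\ell\le2$, and every $d\ge7$ if $\ell=3$.
\end{itemize}
\end{theorem}

\begin{remark}
We have $d_\ell\sim4^\ell/(2\sqrt{\pi\ell})$, so the ratio of the two thresholds tends to $4$. By contrast, the condition that the gradient never vanish on the contours is not generic for any $d$ and $\ell$; take $m=2$ in Lemma \ref{bad}.
\end{remark}

\section{Many covariates}

Beyond the threshold, the upper bound in H4 survives with a smaller exponent.

\begin{theorem}\label{exponent}
Let $m^*\ge2$ solve $\phi_\ell(m^*)=d+\ell$. For all $d$ and $\ell$,
\[\min\Big\{1,\frac\ell{m^*+3}\Big\}\le\gamma^*\le\min\Big\{1,\frac\ell{\lfloor m^*\rfloor}\Big\}.\]
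If $d$ is large enough in terms of $\ell$, then $\gamma^*\ge\ell/m^*$. In particular,
\[\gamma^*=\frac\ell m\qquad\text{for}\quad d=\binom{m+\ell-1}\ell-\ell\]
and all large integers $m$. If $\ell=1$, then $\gamma^*=1/(d+1)$ for every $d$.
\end{theorem}

Thus $\gamma^*\sim\ell/(\ell!\,d)^{1/\ell}$ as $d\to\infty$. This decay has a statistical cost. Given an i.i.d.\ sample $(X_i,Y_i)$, $i\le n$, and any estimator $\hat{\mathbf C}_n$, consider the loss of \cite{CGM},
\[L_n(u)=\max_{i\le n}\nu\big(\hat{\mathbf C}_n(X_i)\triangle\mathbf C_u(X_i)\big).\]

\begin{theorem}\label{lower}
Let $m\ge2$ be an integer, odd if $\ell=1$, with $d+\ell\ge\phi_\ell(m)$. For every $u$ in a nonempty open subset of $\mathcal U$ there are $c>0$ and models $u_n$, converging uniformly to $u$, such that every estimator satisfies
\[\max_{u'\in\{u,u_n\}}\mathbb P_{u'}\Big(L_n(u')\ge c\,n^{-\ell/(m(d+2)+\ell)}\Big)\ge c\]
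for all large $n$. The first derivatives of $u_n$ in $x$, and its derivatives of order at most $m$ in $y$, are bounded uniformly in $n$.
\end{theorem}

\begin{remark}
Under H4, the rate in \cite{CGM} is $n^{-1/((\ell+3)(d+2))}$, up to logarithms. The lower bound is slower once $m\ge\ell(\ell+3)$. In that case, if H4 is dropped, no procedure attains that rate locally uniformly under the smoothness hypotheses of \cite{CGM}. For a circular response and four covariates, the two rates are $n^{-1/24}$ and $n^{-1/31}$.
\end{remark}

\section{Examples}

For some common response spaces, Theorem \ref{main} reads as follows.
\begin{center}
\begin{tabular}{lrll}
\toprule
$\M$&$\ell$&H4 generic&H4 not generic\\
\midrule
circle&1&never&$d\ge1$\\
sphere, bounded cylinder, triangle&2&never&$d\ge1$\\
orthonormal pairs in $\R^3$&3&$d\le6$&$d\ge7$\\
planes in $\R^4$&4&$d\le6$&$d\ge31$\\
orthonormal pairs in $\R^4$&5&$d\le30$&$d\ge121$\\
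planes in $\R^5$&6&$d\le120$&$d\ge456$\\
rotations of $\R^5$&10&$d\le24300$&$d\ge92368$\\
\bottomrule
\end{tabular}
\end{center}
Of the four settings illustrated in \cite{CGM}, H4 is generic only for the Stiefel manifold. For class probabilities in a triangle with five covariates, Theorem \ref{exponent} gives $\gamma^*\le2/3$. A particular model may still satisfy H4 where it is not generic. The von Mises--Fisher regression on the sphere does, since its contours contain no critical point.

\section{Conclusions and future work}

Whether H4 is a mild hypothesis depends on the two dimensions. On curves and surfaces it is a real restriction on the model. In higher dimension it holds for a typical smooth model, unless the number of covariates is exponential in $\ell$.

We have not decided the range $d_{\ell-1}\le d<d_\ell$ for $\ell\ge4$. We conjecture that H4 is generic there. This would follow if Theorem \ref{codim}(iii) held for $m=\ell$, as it does for $\ell\le3$.

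\section*{Appendix}

\subsection*{Proof of Theorem \ref{codim}}

We begin with four lemmas. For $\delta\in(0,\infty)^k$ and $T>0$, write $|\delta|=\sum_i\delta_i$ and $N(\delta,T)=\#\{a\in\mathbb Z_{\ge0}^k:\delta\cdot a<T\}$.

\begin{lemma}\label{urn}
$N(\delta,T)\ge\phi_k(kT/|\delta|)$.
\end{lemma}

\begin{proof}
By scaling, assume $|\delta|=k$. Run a P\'olya urn: $a(0)=0$, and $a(j+1)=a(j)+e_i$ with probability $(a_i(j)+1)/(j+k)$. Then $a(j)$ is uniform on the $\binom{j+k-1}{k-1}$ points with $|a|=j$, and $(\delta\cdot a(j)+k)/(j+k)$ is a martingale starting at $1$. Let $\sigma$ be the first $j$ with $\delta\cdot a(j)\ge T$. It is bounded, and
\begin{equation}\label{count}
N(\delta,T)=\sum_j\binom{j+k-1}{k-1}\mathbb P(\sigma>j)=\E\phi_k(\sigma)\ge\phi_k(\E\sigma).
\end{equation}
By optional stopping and Jensen's inequality,
\begin{equation}\label{stop}
1=\E\,\frac{\delta\cdot a(\sigma)+k}{\sigma+k}\ge\frac{T+k}{\E\sigma+k}.
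\end{equation}
Hence $\E\sigma\ge T$.
\end{proof}

\begin{lemma}\label{lattice}
Let $m\ge\ell\ge2$, and let $\delta\in(0,\infty)^\ell$ satisfy $|\delta|=\ell$ and $\delta_1=\min_i\delta_i$. Then $N^*=N(\delta,m-\delta_\ell+\delta_1)$ satisfies the three bounds of Theorem \ref{codim}.
\end{lemma}

\begin{proof}
Put $\delta'=(\delta_1,\dots,\delta_{\ell-1})$.

(i) Since $|\delta'|\le m-\delta_\ell$, the count includes the points $(a',0)$ with $\delta'\cdot a'<|\delta'|$. By Lemma \ref{urn} there are at least $\phi_{\ell-1}(\ell-1)=\binom{2\ell-3}{\ell-1}$ of them. It also includes $(1,\dots,1,0)$.

(ii) If $\delta_\ell\le3$, apply Lemma \ref{urn}. Otherwise $\ell\ge4$. Put $\bar\delta=|\delta'|/(\ell-1)$, $r=\delta_\ell/\bar\delta-1\ge1$ and $\psi=\phi_{\ell-1}$. Write $\theta=m/\ell=L+s$, with $L\ge1$ an integer and $0\le s<1$. For $1\le j\le L$,
\[(m-j\delta_\ell)/\bar\delta=m-j+r(\theta-j)\ge m+\theta-2j>0.\]
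By Lemma \ref{urn}, at least $\psi(m+\theta-2j)$ counted points have $a_\ell=j-1$. These arguments of $\psi$ have average $m-1+s$. Using convexity twice, and the identity $\psi(m-1)/\psi(m-2)=1+\frac{\ell-1}{m-2}$, we get
\[N^*\ge L\,\psi(m-1+s)\ge\Big(L+L(1+s)\frac{\ell-1}{m-2}\Big)\psi(m-2).\]
As $L(1+s)\ge m/\ell$, the bracket is at least $L+1-1/\ell\ge(m-3)/\ell$. Finally, $\frac{m-3}\ell\psi(m-2)=\phi_\ell(m-3)$.

(iii) Let $\eta=\max_i\delta_i-\delta_1<\ell$ and $T=m-\eta$, so that $N^*\ge N(\delta,T)$. Suppose first that $\eta\ge1/(100\ell)$. Then $\prod_i\delta_i\le1-c$, where $c>0$ depends only on $\ell$. The cubes $a+[0,1)^\ell$ at the counted points cover the simplex $\{z\ge0:\delta\cdot z<T\}$. Hence $N^*\ge(m-\ell)^\ell/(\ell!(1-c))$, which exceeds $\phi_\ell(m)$ for large $m$.

Now let $\eta<1/(100\ell)$, so that every $\delta_i\ge0.99$. Run the urn with this $T$, and put $D=(\delta\cdot a(\sigma)-m)/(\sigma+\ell)$. The equality in \eqref{stop} reads
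\[1=\E D+(m+\ell)\,\E(\sigma+\ell)^{-1}.\]
If $\E D\ge0$, then $\E\sigma\ge m$, and \eqref{count} ends the proof.

Let $q(a)=\eta\,\mathbb P(\text{the urn visits }a)/(|a|+\ell)$, which depends only on $|a|$. Let $B=\{a:T\le\delta\cdot a<m\}$. Then $\E D^-\le\sum_{a\in B}q(a)$. For large $m$, each $a\in B$ has a coordinate $a_i\ge10\ell$. Move $10\ell$ units from it to a fixed lightest or a fixed heaviest coordinate, whichever has weight farther from $\delta_i$. This defines a map $a\mapsto\tilde a$ on $B$, at most $\ell$-to-one, with
\[|\tilde a|=|a|,\qquad 5\ell\eta\le|\delta\cdot\tilde a-\delta\cdot a|<0.1.\]
If the weight has increased, then $m+4\ell\eta\le\delta\cdot\tilde a<m+0.1$, and a path visiting $\tilde a$ stops there. If it has decreased, then $T-0.1<\delta\cdot\tilde a<T$, and such a path stops one step later with $\delta\cdot a(\sigma)-m\ge0.8$. In both cases $D\ge4\ell\eta/(|a|+\ell)$. A path visits at most one of the points $\tilde a$, since their weights differ by less than $0.3$. Therefore $\E D^+\ge4\sum_{a\in B}q(a)\ge\E D^-$.
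\end{proof}

The next lemma is Teissier's \cite{Tei}. We include the short proof.

\begin{lemma}\label{tangent}
Let $S$ be a smooth irreducible locally closed subvariety of $Z_\gamma$. For general $f\in S$, every $g\in T_fS\subset\mathcal P$ satisfies $|g(y)|\le C|y|\,|\nabla f(y)|$ near $0\in\C^\ell$.
\end{lemma}

\begin{proof}
On $S\times\C^\ell$ let $F(s,y)=s(y)$, and let $I$ be the ideal generated by the $y_i\,\partial F/\partial y_j$. The singularities are isolated, so $S\times\{0\}$ is an irreducible component of the zero set of $I$. Take a proper birational map $\pi$ from a smooth variety on which $I$ becomes the ideal of a divisor. For general $f$, a component $E$ of this divisor with $(f,0)\in\pi(E)$ must have $\pi(E)=S\times\{0\}$.

At a general point of such an $E$, choose coordinates $(s,t,w)$, where $s$ are coordinates on $S$ and $E=\{t=0\}$. The chain rule gives
\[t\partial_t(F\circ\pi)=\sum_iF_{y_i}\,t\partial_ty_i,\qquad
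\partial_{s_j}(F\circ\pi)=F_{s_j}+\sum_iF_{y_i}\,\partial_{s_j}y_i.\]
The operator $t\partial_t$ preserves positive orders in $t$, and $\partial_{s_j}$ does not lower orders. As $F(s,0)=0$, the first identity gives $\ord_EF\ge\ord_EI$. The second then gives $\ord_EF_{s_j}\ge\ord_EI$. So the quotient of $F_{s_j}$ by a local generator of $I$ is holomorphic near the compact set $\pi^{-1}(f,0)$. Hence $|F_{s_j}|\le C|y|\,|\nabla_yF|$ near $(f,0)$. The polynomials $F_{s_j}(f,\cdot)$ span $T_fS$.
\end{proof}

\begin{lemma}\label{weights}
Let $E$ be a prime divisor over $0\in\C^\ell$, as in S1, and put $v(g)=\ell\ord_E(g\circ\pi)/A(E)$. For any linear coordinates there is $\delta$, with $|\delta|=\ell$, $\delta_1=v(y_1)$ and $\delta_k\ge v(y_k)>0$, such that every nonzero polynomial $g$
\begin{itemize}
\item[(a)] satisfies $v(\partial_\ell g)\ge v(g)-\delta_\ell$, and
\item[(b)] contains a monomial $y^a$ with $\delta\cdot a\ge v(g)$.
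\end{itemize}
\end{lemma}

\begin{proof}
Take coordinates $(t,w_2,\dots,w_\ell)$ at a general point of $E=\{t=0\}$. Expand differential forms in exterior products of $dt/t,dw_2,\dots,dw_\ell$, and let $v(\omega)$ be the least value of $v$ on the coefficients of $\omega$. Then $v(\omega\wedge\omega')\ge v(\omega)+v(\omega')$. Also $v(dg)\ge v(g)$, with equality if $v(g)>0$.

Put $\omega_0=1$, $\omega_k=dy_1\wedge\dots\wedge dy_k$ and $\delta_k=v(\omega_k)-v(\omega_{k-1})$. Then $\delta_1=v(y_1)$ and $\delta_k\ge v(y_k)$. By the definition of $A(E)$, $|\delta|=v(\omega_\ell)=\ell$. If $g$ involves only $y_1,\dots,y_k$, then $\omega_{k-1}\wedge dg=(\partial_kg)\,\omega_k$, so
\begin{equation}\label{loss}
v(\partial_kg)\ge v(g)-\delta_k.
\end{equation}
The case $k=\ell$ is (a). For (b), let $a_\ell$ be the degree of $g$ in $y_\ell$. Then $\partial_\ell^{a_\ell}g$ is a nonzero polynomial in $y_1,\dots,y_{\ell-1}$. Let $a_{\ell-1}$ be its degree in $y_{\ell-1}$, and continue. We end with a nonzero constant, so $y^a$ occurs in $g$. Applying \eqref{loss} at each step gives $0\ge v(g)-\delta\cdot a$.
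\end{proof}

\begin{proof}[Proof of Theorem \ref{codim}]
If $\ell=1$, the elements of $Z_\gamma$ vanish to order at least $m=\phi_1(m)$, and the claims follow. Let $\ell\ge2$. Let $S$ be the smooth part of a component of $Z_\gamma$, and let $f\in S$ be general. Take $E$ from S1, so that $v(f)\ge m$. Choose general linear coordinates. Then $v(y_1)=\min_iv(y_i)$ and $v(\partial_\ell f)=\min_iv(\partial_if)$. The vector $\delta$ of Lemma \ref{weights} has $\delta_1=\min_i\delta_i$.

Put $T=m-\delta_\ell+\delta_1$. By Lemmas \ref{tangent} and \ref{weights}(a), every $g\in T_fS$ has
\[v(g)\ge\delta_1+v(\partial_\ell f)\ge T.\]
By Lemma \ref{weights}(b), the span of the monomials $y^a$ with $\delta\cdot a<T$ meets $T_fS$ only in $0$. These monomials belong to $\mathcal P$: since $y_1^K\in\mm J_f$ by S3, we have $K\delta_1\ge T>\delta\cdot a\ge|a|\delta_1$. Hence $\codim S\ge N(\delta,T)$, and Lemma \ref{lattice} applies.
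\end{proof}

\subsection*{Proofs of Theorems \ref{main}, \ref{exponent} and \ref{lower}}

\begin{lemma}\label{threshold}
Every model satisfies $V(x,\epsilon)\ge c\epsilon$ for all $x$ and $0<\epsilon\le1$. Moreover, if $u'$ is a model with thresholds $\tau'$ and $r=\|u'_{x'}-u_x\|_\infty$ is small enough, then $|\tau'_{x'}-\tau_x|\le Cr$. The constants depend only on $u$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{growth}
P_x(u_x\ge\tau_x+\epsilon)\le1-\alpha-c\epsilon,\qquad P_x(u_x\le\tau_x-\epsilon)\le\alpha-c\epsilon.
\end{equation}
By definition, $P_x(u_x>\tau_x)\le1-\alpha$ and $P_x(u_x<\tau_x)\le\alpha$. The first inequality is clear if its left side is at most $(1-\alpha)/2$. Otherwise $w=\min\{1,(u_x-\tau_x)_+/\epsilon\}$ takes each of the values $0$ and $1$ on a set of volume bounded below. The $L^1$ Poincar\'e inequality on $\M$ gives
\[c\le\int|\nabla w|\,d\nu\le C\epsilon^{-1}\nu\{\tau_x<u_x<\tau_x+\epsilon\},\]
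and the inequality follows. The second is symmetric.

Together they give $V\ge c\epsilon$. The two conditional laws in the statement are within $Cr$ in total variation. So \eqref{growth} with $\epsilon=Lr$, for a large constant $L$, gives $|\tau'_{x'}-\tau_x|\le(L+1)r$.
\end{proof}

From now on we fix $K$ such that $\codim W>d+\ell$, as S3 allows.

\begin{lemma}\label{good}
If $\gamma\in(0,1]$ is rational and $\codim Z_\gamma>d+\ell$, then H4$^+(\gamma)$ is generic.
\end{lemma}

\begin{proof}
Call $u$ \emph{good} if, for all $(x,y)$, the $K$-jet of $u_x-\tau_x$ at $y$ lies outside $W\cup Z_\gamma$. This is an open condition, by compactness and Lemma \ref{threshold}.

\emph{Good models are dense.} Let $\Sigma_u$ be the closed set of $(x,y)$ for which the $K$-jet of $u_x-u_x(y)$ at $y$ lies in $W\cup Z_\gamma$. Freeing the constant term lowers the codimension by at most one. So this is a real algebraic condition on the jet of $u$, of codimension at least $d+\ell$. Extend the models to a manifold without boundary and apply Thom's transversality theorem to its strata. For a dense set of $u$, the jets avoid $W$ and the strata of codimension greater than $d+\ell$, and meet the others transversally. Then $\Sigma_u$ is finite. Also, each $u_x$ has isolated critical points, and hence null level sets.

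Suppose $(x_0,y_0)\in\Sigma_u$ and $u(x_0,y_0)=\tau_{x_0}$. Take a nonzero smooth $\psi\ge0$ on $\M$, supported in $\{u_{x_0}>\tau_{x_0}\}$ and away from the projection of $\Sigma_u$. For small $s>0$, replacing $u$ by $u+s\psi$ changes neither $\Sigma_u$ nor the jets at its points. It raises the probability of exceeding the old $\tau_{x_0}$ above $1-\alpha$, so the threshold at $x_0$ strictly increases. Points of $\Sigma_u$ that were off their contours stay off. After finitely many such steps the model is good.

\emph{Good models satisfy H4$^+(\gamma)$.} By compactness, it suffices to prove the bound for $(x,y)$ near a given $(x_0,y_0)$. This is clear if $u(x_0,y_0)\ne\tau_{x_0}$ or $\nabla u_{x_0}(y_0)\ne0$. Otherwise, by S3, $u_{x_0}-\tau_{x_0}$ is in suitable coordinates a real polynomial $f$ with $\beta(f)>\gamma$, and
\[u_x\circ\Phi_x-\tau_x=f_{\lambda(x)},\qquad f_\lambda=f+\textstyle\sum_j\lambda_jg_j.\]
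Here $\tau_{x_0}-\tau_x$ has been absorbed in $\lambda_1$, so $\lambda$ is continuous and $\lambda(x_0)=0$.

Write $1-\gamma=k/b$ with integers $k\ge0$ and $b\ge2$. Let $H_\lambda(y,z)=f_\lambda(y)+z_1^b+\dots+z_k^b$. By S2, $\beta(H_0)>1$. By S1, S5 applies to $(\lambda,y,z)\mapsto(\lambda,H_\lambda(y,z))$. So, for a small open box $U$ around $0$ and each $\epsilon$,
\[\Leb\{(y,z)\in U:|H_\lambda|<2\epsilon\}\le C\epsilon\]
for almost all small $\lambda$. The left side is lower semicontinuous in $\lambda$, so this holds for all small $\lambda$. The set contains the points of $U$ with $|f_\lambda(y)|<\epsilon$ and $|z_i|<c\epsilon^{1/b}$ for all $i$. Hence, near $0$, the set $\{|f_\lambda|<\epsilon\}$ has measure at most $C\epsilon^{1-k/b}=C\epsilon^\gamma$.
\end{proof}

\begin{lemma}\label{bad}
Let $m\ge2$ be an integer with $d+\ell\ge\phi_\ell(m)$, and let $Q=y_1^m+\dots+y_{\ell-1}^m-y_\ell^m$. Given a neighbourhood of $Q$ among forms of degree $m$, there is a nonempty open set of models with the following properties.
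\begin{itemize}
\item[(a)] At some interior point $(x_0,y_0)$, in a chart, $u_{x_0}(y_0+z)-\tau_{x_0}=Q'(z)+O(|z|^{m+1})$ with $Q'$ in that neighbourhood.
\item[(b)] For some $x_1$, $V(x_1,\epsilon)\le C\epsilon$ for all $\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a smooth $w:\M\to[-1,1]$ with a null zero set that equals $Q$ near the origin of an interior chart, is positive somewhere, and is negative outside a small ball. If the ball is small enough, the law proportional to $e^w\nu$ gives $\{w>0\}$ probability less than $1-\alpha$. Let $\psi\ge0$ be smooth, nonzero and supported in $\{w>0\}$. Adding a suitable positive multiple of $\psi$ to $w$ gives a function $w_0$ for which this probability equals $1-\alpha$.

The $\partial_iQ$ are linearly independent. Complete them by $q_1,\dots,q_k$ to a basis of the real polynomials of degree less than $m$ without constant term. Then $k+1=\phi_\ell(m)-\ell\le d$. Let $(s,\xi)\in\R\times\R^k$ be coordinates on an affine slice through the centre of $[0,1]^d$. Near the centre of this slice, set
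\[u_x=w_0+s\psi+\chi\textstyle\sum_j\xi_jq_j,\]
where $\chi$ is a cutoff equal to $1$ near the origin of the chart.

Let $G_0=u_x(y)-\tau_x$, and let $G'$ be the vector of Taylor coefficients of $u_x$ at $y$ of orders $1$ to $m-1$. For $y$ near $0$, $G'$ depends only on $(\xi,y)$. It vanishes at $0$ and is a local diffeomorphism there, by the choice of the $q_j$. For small $s_0>0$ and $\xi=0$, we have $\tau_x>0$ at $s=s_0$ and $\tau_x<0$ at $s=-s_0$. Indeed, the sign of $u_x$ is unchanged, while the probability of $\{u_x>0\}$ is strictly increasing in $s$.

Let $B$ be a small cube in the coordinates $G'$. On $[-s_0,s_0]\times B$, each component of the continuous map $(G_0,G')$ has strictly opposite signs on the corresponding pair of faces. By Lemma \ref{threshold}, this remains true for nearby models. The Poincar\'e--Miranda theorem gives a zero $(x_0,y_0)$ for each of them. The Taylor term of degree $m$ is $Q$ throughout this box for the model above, so it is close to $Q$ for nearby ones. This proves (a).

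Away from the centre of the cube we are free to choose $u$. At one such point $x_1$, construct $u_{x_1}$ like $w_0$, but starting from a function that has $0$ as a regular value instead of being equal to $Q$ near the origin. Then $\tau_{x_1}=0$ is a regular value. The threshold stays regular for nearby models, which gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) If $\ell=3$, then $\codim Z_1\ge4+6>d+3$, by S1 and S4. If $\ell\ge4$, Theorem \ref{codim}(i) gives $\codim Z_1\ge d_{\ell-1}+\ell>d+\ell$. Lemma \ref{good} gives the upper bound in H4, and Lemma \ref{threshold} the lower one.

(ii) Apply Lemma \ref{bad} with $m=\max\{\ell,2\}$. By (b), H4 would require $\gamma\ge1$. So it suffices to show that $V(x_0,\epsilon)/\epsilon\to\infty$. If $\ell=1$, then $V(x_0,\epsilon)\ge c\sqrt\epsilon$.

If $\ell\ge2$, then $Q$ has a regular zero $e$ on the unit sphere. For small $h$, the function $z\mapsto h^{-\ell}(u_{x_0}(y_0+hz)-\tau_{x_0})$ is $\mathcal C^1$-close to $Q$ on $B(e,1/4)$. If $\epsilon\le h^\ell$, its absolute value is less than $\epsilon h^{-\ell}$ on a subset of measure at least $c\epsilon h^{-\ell}$. So the ball $B(y_0+he,h/4)$ contributes at least $c\epsilon$ to $V(x_0,\epsilon)$. These balls are disjoint for $h=2^{-j}$. Hence $V(x_0,\epsilon)\ge c\epsilon\log(1/\epsilon)$ for small $\epsilon$.
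\end{proof}

\begin{proof}[Proof of Theorem \ref{exponent}]
Apply Lemma \ref{bad} with $m=\lfloor m^*\rfloor$. The ball of radius $c\epsilon^{1/m}$ around $y_0$ shows that $V(x_0,\epsilon)\ge c\epsilon^{\ell/m}$ on a nonempty open set of models. This gives the upper bound.

Conversely, let $m\ge\ell$ be rational. Suppose that $m>m^*+3$, or that $m>m^*\ge m_0(\ell)$. Theorem \ref{codim} gives $\codim Z_{\ell/m}>d+\ell$, so $\gamma^*\ge\ell/m$ by Lemma \ref{good}. Letting $m$ decrease proves both lower bounds. For $\ell=1$ we have $m^*=d+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $u$ from Lemma \ref{bad}. The form $Q$ takes both signs, and we may assume that $Q'$ does too. Choose closed balls $B_\pm\subset\R^\ell$ on which $\pm Q'\ge1$. Put
\[h=n^{-1/(m(d+2)+\ell)},\qquad r=h^m,\qquad D_\pm=y_0+hB_\pm.\]
By Lemma \ref{threshold}, for $|x-x_0|\le\kappa r$ and $z\in B_\pm$,
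\[u_x(y_0+hz)-\tau_x=r\big(Q'(z)+O(h)+O(\kappa)\big).\]
Fix a small $\kappa\le1$. For these $x$ and large $n$, $\mathbf C_u(x)$ contains $D_+$ and misses $D_-$.

Take smooth compactly supported $\chi$ and $\omega$, with $\chi=1$ on the unit ball of $\R^d$ and $\omega=\mp L$ on $B_\pm$. Define
\[u_n(x,y)=u(x,y)+r\,\chi\Big(\frac{x-x_0}r\Big)\,\omega\Big(\frac{y-y_0}h\Big).\]
These models have the stated bounds on their derivatives. If the constant $L$ is large and $|x-x_0|\le\kappa r$, every value of $u_n(x,\cdot)$ on $D_-$ exceeds every value on $D_+$. So $\mathbf C_{u_n}(x)$ contains $D_-$ or misses $D_+$, and in either case
\[\nu\big(\mathbf C_u(x)\triangle\mathbf C_{u_n}(x)\big)\ge ch^\ell.\]
Since $nr^d\to\infty$, some $X_i$ lies within $\kappa r$ of $x_0$ with probability tending to one. On that event $L_n(u)+L_n(u_n)\ge ch^\ell$.

With $\Delta=u_n-u$, the Kullback--Leibler divergence between the conditional laws at $x$ is $\log\int e^\Delta dP_x-\int\Delta\,dP_x\le C\int\Delta^2dP_x$. The divergence between the laws of the samples is therefore at most $Cnr^{d+2}h^\ell=C$. By the Bretagnolle--Huber inequality, their overlap $\int\min\{d\mathbb P_u,d\mathbb P_{u_n}\}$ is at least $e^{-C}/2$. Consequently
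\[\mathbb P_u\big(L_n(u)\ge ch^\ell/2\big)+\mathbb P_{u_n}\big(L_n(u_n)\ge ch^\ell/2\big)\ge e^{-C}/2-o(1).\qedhere\]
\end{proof}

\end{document}
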